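\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cs}[1]{\mathsf{#1}}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}
\newcommand{\Coord}{\textnormal{\textsc{Coordination}}}

\begin{document}
\title{Solving the Multi-level Multi-carrier Energy Efficiency Game Exactly Requires Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchy is an attractive way to coordinate selfish energy efficient transmitters. With two users, the equilibrium is explicit and usually puts them on different carriers. For $N$ users, Wiecek, Haddad, Habachi and Hayel remarked, without proof, that the leader's computation would grow exponentially with $N$. We prove that this is so in the worst case for every algorithm, with no hypothesis such as $\mathrm{P}\neq\mathrm{NP}$. We consider exact subgame perfect equilibria for a given order of moves, with mutual interference, continuous powers and channel gains that may be zero. The efficiency function is any fixed sigmoid with zero slope at the origin, such as $(1-e^{-x})^M$ with $M\ge2$.

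Deciding whether the equilibrium achieves complete spectrum coordination, or which of two carriers the leader uses, is hard for alternating exponential time with polynomially many alternations, and hence NEXP-hard. It requires time, and even circuit size, $2^{\Omega(N)}$. In the hard networks, every user has access to at most four carriers and all equilibria give the same answer. The answer survives independent perturbations of the nonzero gains by a relative amount that does not depend on $N$. With finely quantized powers, the problem remains PSPACE-hard.
\end{abstract}

\begin{IEEEkeywords}
Power control game, energy efficiency, Stackelberg equilibrium, spectrum coordination, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that maximizes bits per joule against fixed interference concentrates its power on one carrier \cite{meshkati}. A network of such transmitters may therefore sort itself into orthogonal channels without a central scheduler. Letting the users decide one after another helps, because a leader can anticipate its followers. It can avoid a carrier that a follower would enter, or raise its power just enough to keep the follower out \cite{tvt,twouser}.

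To use this mechanism in a large network, one has to solve a Stackelberg game with one level per user. Wiecek, Haddad, Habachi and Hayel \cite{source} introduced this multi-level game. They argued informally that a leader would face a computation exponential in the number of its followers, and turned to greedy algorithms combined with a well-chosen order. This leaves a basic question open. Is the exponential cost a defect of backward induction, or is it inherent in the game?

The game has enough structure to suggest a shortcut. There is one receiver, all users share one efficiency function, and equilibrium play depends only on a matrix of channel gains. We show that no shortcut exists. Backward induction over a finite set of moves would need only polynomial space, and no superpolynomial time bound is known for that class. A transmit power, however, is a real number. We show that two powers can store a table of exponential length, and that a linear number of selfish followers can be made to read it. This gives lower bounds that rest on no conjecture.

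\section*{Related Work}

The energy efficient power control game goes back to Goodman and Mandayam \cite{goodman}, and its multi-carrier version to Meshkati \emph{et al.} \cite{meshkati}. Hierarchy was studied for one carrier in \cite{lasaulce}, for two users and two carriers in \cite{tvt}, and for two users and any number of carriers in \cite{twouser}. The deterrence move on which our construction relies appears in \cite[Prop.~3]{twouser}. We know of no earlier hardness result for the multi-level game.

Centralized spectrum management is NP-hard \cite{luo}. Computing subgame perfect equilibria is PSPACE-hard in several finite scheduling, matching and routing games \cite{paesleme,kawase,ismaili}. For fixed $k$, linear programming with $k$ levels is $\Sigma^p_{k-1}$-complete \cite{jeroslow,sugishita}. All of these results are compatible with polynomial-time algorithms, should $\mathrm{P}=\mathrm{PSPACE}$.

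Unconditional exponential bounds are classical for the theory of real addition \cite{fischer,berman}. Recently, Meijer \emph{et al.} \cite{devil} found continuous two-player games that are complete for the first-order theory of the reals. These are the closest results in strength, and they rest on exact relations such as $x+y=z$. In our setting, neither constraints nor objectives can be designed, and the perturbation of the gains destroys exact relations between different parts of the network.

We borrow several ideas. Storing exponentially many bits in a real number and reading them by recursive halving follows \cite{fischer,savitch}. Cantor-set codes are used in \cite{siegelmann}, and the link between greedy choices and Boolean gates is known from \cite{mayr}. The passage to circuit lower bounds follows \cite{stockmeyer,kannan}.

\section*{Contributions}

We work with exact equilibria, a given order, mutual interference, gains that may vanish, and any fixed efficiency function satisfying assumption (F) below.
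\begin{itemize}
\item With continuous powers, deciding spectrum coordination is hard for $\AEXP$, the class of alternating exponential time with polynomially many alternations. This class contains NEXP and coNEXP. The problem needs time and circuit size $2^{\Omega(N)}$.
\item The hard networks remain hard under all tie-breaking rules and under a constant relative perturbation of each nonzero gain. For this we give a code that can be read by comparators that are all slightly different.
\item The same bounds hold for estimating the total equilibrium energy efficiency within any factor below $1+\gamma^*$, where $\gamma^*$ is the target SINR.
\item For every sufficiently fine and wide finite set of power levels, the problem is PSPACE-hard.
\end{itemize}
The hard networks become easy once their users are suitably reordered. This supports the decision in \cite{source} to treat the hierarchy as something to be designed.

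Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:game} the game. Sec.~\ref{sec:main} states the results, Sec.~\ref{sec:constr} constructs the hard networks, and Sec.~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Model and Notations}

There are $N$ users and $K$ carriers. User $n$ has gain $g_n^k\ge0$ on carrier $k$ and chooses powers $\mathbf{p}_n=(p_n^1,\dots,p_n^K)\in[0,\infty)^K$. It \emph{has access to} $k$ if $g_n^k>0$, and it \emph{uses} $k$ if $p_n^k>0$. Every user has access to some carrier. We scale powers so that the noise variance is $1$. The signal-to-interference-plus-noise ratio (SINR) is
\begin{equation}\label{eq:sinr}
\gamma_n^k=\frac{g_n^kp_n^k}{I_n^k},\qquad I_n^k=1+\sum_{m\ne n}g_m^kp_m^k .
\end{equation}

\begin{remark}
Interference in \eqref{eq:sinr} is mutual, as in \cite{meshkati,tvt,twouser}. The SINR displayed in \cite{source} counts only earlier users. Under that formula followers cannot affect a leader, so there is nothing to anticipate. The discussion in \cite{source} of followers degrading their predecessors, and of the leader's exponential computation, requires mutual interference. That is the game we study.
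\end{remark}

\subsection{Energy Efficiency}

Given a rate $R_n>0$, the utility of user $n$ is
\[
u_n=R_n\,\frac{\sum_kf(\gamma_n^k)}{\sum_kp_n^k},
\]
with $u_n=0$ if $\mathbf{p}_n=0$. The efficiency function $f$ is fixed throughout and satisfies the following assumption.

\smallskip\noindent
\textbf{(F)} \emph{The function $f:[0,\infty)\to[0,1]$ is increasing and differentiable, with $f(0)=f'(0)=0$. For some $\gamma^*>0$, the ratio $f(x)/x$ is strictly increasing on $(0,\gamma^*]$ and strictly decreasing on $[\gamma^*,\infty)$.}

\smallskip
The usual choice $f(x)=(1-e^{-x})^M$ satisfies (F) for $M\ge2$, with $\gamma^*\simeq6.47$ when $M=100$. Put
\[
\Gamma=1+\gamma^*,\qquad \varphi(x)=\frac{\gamma^*f(x)}{x f(\gamma^*)},\qquad \varphi(0)=0 .
\]
Then $\varphi$ is continuous and has its unique maximum $\varphi(\gamma^*)=1$. We normalize the utility to $U_n=\gamma^*u_n/(R_nf(\gamma^*))$. It is a weighted average of the \emph{yields} $Y_n^k$ of the carriers used:
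\begin{equation}\label{eq:avg}
U_n=\frac{\sum_kp_n^kY_n^k}{\sum_kp_n^k},\qquad Y_n^k=\frac{g_n^k\varphi(\gamma_n^k)}{I_n^k}.
\end{equation}

\section{The Multi-level Game Theoretic Formulation}\label{sec:game}

The users move in the order $1,\dots,N$. A strategy of user $n$ maps each \emph{history} $(\mathbf{p}_1,\dots,\mathbf{p}_{n-1})$ to a move $\mathbf{p}_n$. An \emph{equilibrium} is a pure subgame perfect equilibrium: after every history, the prescribed move maximizes the mover's utility, given the strategies of the later users.

\begin{prop}\label{prop:exist}
Under (F), an equilibrium always exists.
\end{prop}

See Appendix~\ref{app:exist}. An outcome is \emph{completely coordinated} if each user uses exactly one carrier and no carrier has two users. The problem \Coord{} asks, for a rational gain matrix, whether some equilibrium has a completely coordinated outcome.

When user $n$ moves, the \emph{load} of carrier $k$ is $L^k=1+\sum_{m<n}g_m^kp_m^k$. Since $f$ is increasing, a received power $x=g_n^kp_n^k>0$ gives
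\begin{equation}\label{eq:yield}
Y_n^k\le \frac{g_n^k}{L^k}\,\varphi\Big(\frac{x}{L^k}\Big)\le\frac{g_n^k}{L^k}.
\end{equation}
The yield equals the \emph{ratio} $g_n^k/L^k$ exactly when $x=\gamma^*L^k$ and no later user adds received power to $k$. We say that the user \emph{takes} $k$ if $x=\gamma^*L^k$, which multiplies the load by $\Gamma$.

A move is \emph{myopic} if it takes one or more carriers of largest ratio and uses no others. From \eqref{eq:avg} and \eqref{eq:yield} we obtain the following form of \cite[Prop.~1]{meshkati}.

\smallskip\noindent
\textbf{(M)} \emph{If some move gives a user a normalized utility equal to its largest ratio, then its equilibrium move is myopic.}

\smallskip
This identifies an easy case. Part 2) below combines the threshold of \cite[Prop.~3]{source} with a standard fact about serial dictatorships \cite{abdul}.

\begin{prop}\label{prop:myopic}
\begin{enumerate}
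\item Suppose that, in myopic play from some history, each remaining user has a unique carrier of largest ratio, and these carriers are distinct. Then every equilibrium follows this play from that history.
\item Suppose that the positive gains of each user are distinct, and that some injective assignment $\kappa$ satisfies
\begin{equation}\label{eq:hall}
g_n^{\kappa(n)}>\max_kg_n^k/\Gamma\quad\text{for all }n.
\end{equation}
Then one maximum weight matching and one topological sort give an order $\pi$ with a unique equilibrium outcome. It is the completely coordinated output of the $\pi$-CSC Algorithm of \cite{source}, in which each user takes its best unused carrier.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:myopic}.

\section{The Complexity of Spectrum Coordination}\label{sec:main}

We reduce from second-order Boolean \emph{sentences}
\begin{multline*}
\Phi=Q_1X_1\cdots Q_rX_r\;Q'_1y_1\cdots Q'_sy_s\\
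C\big(y,X_{j_1}(i_1(y)),\dots,X_{j_q}(i_q(y))\big).
\end{multline*}
Each quantifier is $\exists$ or $\forall$. The $X_j$ range over \emph{tables} $\{0,1\}^d\to\{0,1\}$, and $y_1,\dots,y_s$ range over bits. The condition $C$ and the addresses $i_l$ are given by Boolean circuits. The size $|\Phi|$ is $r+s+qd$ plus the number of gates. Deciding the truth of such sentences is $\AEXP$-complete \cite[Prop.~2.3 and Lemma~3.10]{hannula}.

\begin{theorem}\label{thm:main}
Let $f$ satisfy (F). There are a constant $\varepsilon>0$, a finite set $\mathcal G$ of nonnegative rationals and a polynomial-time algorithm with the following properties. The algorithm maps $\Phi$ to a matrix $G_\Phi\in\mathcal G^{N\times K}$ with $N=O(|\Phi|)$, $N\le K\le4N$, and at most four positive gains per user. For every gain matrix $G$ with $|G-G_\Phi|\le\varepsilon G_\Phi$ entrywise:
\begin{enumerate}
\item If $\Phi$ is false, all equilibria have the same outcome. It is completely coordinated, and user $1$ uses only carrier $1$.
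\item If $\Phi$ is true, then in every equilibrium user $1$ uses only carrier $2$, and some carrier has two users.
\end{enumerate}
Moreover, $G_\Phi$ always satisfies the hypotheses of part 2) of Proposition~\ref{prop:myopic}.
\end{theorem}

Appendix~\ref{app:main} proves the theorem, and Appendix~\ref{app:cor} derives the next two corollaries.

\begin{corol}\label{cor:lower}
Under (F), the following hold for some $c>0$ depending only on $f$.
\begin{enumerate}
\item \Coord{} is $\AEXP$-hard.
\item For all large $N$, every Boolean circuit that decides it on matrices in $\mathcal G^{N\times4N}$ has size at least $2^{cN}$. Every deterministic or bounded-error randomized algorithm needs time $2^{cN}$ on some such matrix, for all large $N$.
\item Neither \Coord{} nor its complement has a nondeterministic algorithm that runs in time $O(2^{cN})$ on these matrices.
\end{enumerate}
Parts 1) and 2) also hold for finding a carrier that user $1$ uses in some equilibrium.
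\end{corol}

The circuit bound allows unlimited offline preparation for each $N$. It therefore applies, for instance, to trained neural networks of finite precision. Part 3) shows that a central authority cannot in general supply a short, quickly checked certificate of the answer.

\begin{corol}\label{cor:welfare}
Assume (F), fix $1\le\rho<1+\gamma^*$, and let the rates be part of the input. Consider the task of finding a number in $[S,\rho S]$, where $S=\sum_nu_n$ at some equilibrium. Parts 1) and 2) of Corollary~\ref{cor:lower} hold for this task, with $c$ and $\mathcal G$ depending on $\rho$.
\end{corol}

The next proposition gives an upper bound and describes the effect of quantization.

\begin{prop}\label{prop:upper}
Let $f$ satisfy (F).
\begin{enumerate}
\item If $f$ is semialgebraic over $\mathbb Q$, as is $x^2/(1+x^2)$, then \Coord{} reduces in polynomial time to the first-order theory of the reals. It is thus decidable in doubly exponential time.
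\item There are $\Delta,P>0$ with the following property. Let $\mathcal P\ni0$ be a finite set of powers that meets every subinterval of $[0,P]$ of length $\Delta$. With powers restricted to $\mathcal P$, \Coord{} is PSPACE-hard. It is PSPACE-complete if also $\mathcal P\subset\mathbb Q$ and $f$ is a ratio of integer polynomials.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:upper}.

\begin{remark}
The best lower bound we know for the theory of the reals is the $\AEXP$-hardness inherited from \cite{berman}. For semialgebraic $f$, hardness of \Coord{} for a larger class would improve that bound too.
\end{remark}

\section{Construction of the Hard Networks}\label{sec:constr}

User $1$ chooses between a safe carrier and a slightly better one. Using the better one starts a debate about $\Phi$ among the followers, and user $1$ is then disturbed exactly when $\Phi$ is false. We describe the network with nominal real gains. Rounding and perturbation are handled at the end of Appendix~\ref{app:main}.

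\subsection{Building Blocks}

Choose $\lambda>1$ so close to $1$ that
\begin{equation}\label{eq:lambda}
\lambda^5<\Gamma,\qquad \varphi(\Gamma\lambda^3-1)>\lambda^3/\Gamma .
\end{equation}
Next choose $\theta<1$ so close to $1$ that
\begin{gather}
\theta>\max\big\{\tfrac12,\ \tfrac1\Gamma,\ \varphi(\Gamma\lambda-1),\ \varphi(\Gamma/\lambda-1)\big\},\label{eq:theta1}\\
\frac{4\gamma^*(1-\theta)}{\theta f(\gamma^*)}<\lambda-1 .\label{eq:theta2}
\end{gather}
For $\eta>0$ and $\delta\in\{0,1\}$, put $J=[1,1+\eta]$ and
\[
\alpha_\delta=1+\frac{(1+\delta)\eta}{3},\qquad T_\delta(z)=\frac{\alpha_\delta}{\varphi(\Gamma(1+\eta)z-1)} .
\]
Each $T_\delta$ is a continuous, strictly increasing map of $[1,\infty)$ into itself. Since $\varphi'(\gamma^*)=0$, we have $T_\delta=\alpha_\delta+o(\eta)$ uniformly on $J$ as $\eta\to0$. We can therefore fix $\eta$ such that
\begin{gather}
1+\eta<\lambda,\qquad \gamma^*/(\gamma^*+4\eta)>\theta,\label{eq:eta}\\
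T_0(J)\subset(1,1+\tfrac\eta2),\qquad T_1(J)\subset(1+\tfrac\eta2,1+\eta).\label{eq:cantor}
\end{gather}

There are four kinds of carriers: \emph{lines}, \emph{homes}, \emph{arenas} and \emph{private} carriers. Only one user has access to a private carrier. A carrier is \emph{fresh} for a user if no earlier user has access to it. It is \emph{free} if its load is at most $\lambda$, and \emph{busy} if its load is at least $\Gamma/\lambda$.

There are six kinds of users. All gains not listed are zero.
\begin{itemize}
\item A \emph{signaler} has gain $1$ on a fresh home, $\theta$ on a private carrier, and $\frac12$ on at most two fresh lines, called its \emph{messages}.
\item Each signaler has a \emph{guard}, which moves later. The guard has gain $1$ on a line called the \emph{alarm}, $\Gamma/\lambda^2$ on the signaler's home, and $\lambda^{-4}$ on a private carrier.
\item A \emph{picker} has a list of two or three lines, the last of which is fresh. Its gains on them are $1,\lambda^{-2},\lambda^{-4}$, in that order.
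\item A \emph{sensor} has gain $1$ on a message and $1/(1+\eta/2)$ on a fresh line, its \emph{output}. It is the first user after the signaler with access to that message.
\item A \emph{tester} of type $\delta$ has gain $\lambda^2$ on a line $\cs e$, $\alpha_\delta$ on a line $\cs a$, and $1$ on a fresh arena.
\item Each tester is immediately followed by its \emph{rival}. The rival has gain $\Gamma(1+\eta)$ on the arena, $1$ on a third line $\cs b$, and $\lambda^{-2}$ on a private carrier.
\end{itemize}
Nobody else has access to a home or an arena, with one exception. User $1$ is a signaler without messages. Its private carrier is carrier $1$ and its home is carrier $2$. User $2$ is a picker whose list consists of carrier $2$ and a fresh line, the \emph{trigger}. Carrier $2$ does not count as a line.

A \emph{comparator} of type $\delta$ on $(\cs a,\cs b)$ consists of a tester, its rival, and a picker $(\cs e',\cs a,\cs o)$, where $\cs e'$ is a further line. It is \emph{enabled} if $\cs e$ and $\cs e'$ are busy when it is reached, and \emph{disabled} if both are free. Its output is $1$ if it leaves $\cs o$ busy, and $0$ otherwise.

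An alarm is \emph{on} if it is busy when the guard moves, and \emph{off} if it is free. A signaler's move is \emph{cheap} if it takes the home, puts received power at most $\eta$ on each message, and uses nothing else. The \emph{silent} move just takes the home.

A move of user $1$ is \emph{regular} if it makes carrier $2$ busy. A move of any other user is regular if it adds no received power to a busy line, leaves every line free or busy, and, in the case of a signaler, leaves its messages free. Cheap moves are regular. A history is regular if all its moves are. These are only descriptions: every user may still choose any power vector.

\begin{prop}\label{prop:blocks}
Fix an equilibrium. After any nonempty regular history, all equilibrium moves are regular, and the following hold.
\begin{enumerate}
\item Pickers, sensors, guards and rivals move myopically. A picker takes just the first free carrier of its list.
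\item A disabled comparator outputs $0$ and uses neither $\cs a$ nor $\cs b$. An enabled comparator that finds $\cs a$ and $\cs b$ free outputs $0$ if $L^{\cs a}>T_\delta(L^{\cs b})$, and $1$ if $L^{\cs a}<T_\delta(L^{\cs b})$.
\item Suppose that the last move of the history was made by a signaler, possibly user $1$. If its alarm is on in the ensuing play, its yield on its home is below $\theta$. If the move was cheap and the alarm is off, its normalized utility exceeds $\theta$, and equals $1$ if the move was silent.
\item Suppose that a signaler moves next. If some cheap move leads to its alarm being off, so does its equilibrium move. If the silent move does, then it is the equilibrium move.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:blocks}.

\subsection{Boolean Circuits}

A \emph{wire} is a line that carries a bit, with free meaning $0$ and busy meaning $1$. A wire is read at most once, and nobody has access to it between its production and its reading. The picker $(\cs x,\cs x',\cs o)$ computes $\cs o=\cs x\wedge\cs x'$.

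To copy and negate a wire $\cs x$, we use a \emph{relay}. It consists of the following users, in order:
\begin{enumerate}
\item a signaler with messages $\cs m_1,\cs m_2$;
\item for $i=1,2$, a sensor on $\cs m_i$ with output $\cs y_i$, followed by a picker $(\cs m_i,\cs n_i)$;
\item a picker $(\cs n_1,\cs n_2,\cs z)$, then a picker $(\cs x,\cs n_2,\cs w)$;
\item the signaler's guard, with alarm $\cs w$.
\end{enumerate}

\begin{prop}\label{prop:relay}
In equilibrium play from a regular history that ends just before a relay, the outputs are $\cs y_1=\cs y_2=\cs x$ and $\cs z=\neg\cs x$. If $\cs x=1$, then $\cs m_1$ has two users.
\end{prop}

See Appendix~\ref{app:relay}. A relay and a picker together compute the gate $\cs x\wedge\neg\cs x'$. We build all circuits from this gate and from copying, with the trigger serving as the constant $1$. This costs a constant number of users per gate and per output. If the trigger and all inputs are $0$, then every gate and every copy has value $0$.

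\subsection{The Debate and the Test}

A signaler \emph{announces a bit} if it has one message and is immediately followed by a sensor on it. The bit is the sensor's output. A cheap move can force $0$ or $1$, by putting received power $0$ or $\eta$ on the message.

A signaler \emph{writes a pair} if it has two messages and no sensors. The two messages form a \emph{register}, whose \emph{sides} are labeled $+$ and $-$. The pair consists of their loads $(z^+,z^-)$. After a regular move it lies in $[1,\lambda]^2$, and a cheap move can produce any pair in $J^2$. One extra \emph{blank} register is never written and holds $(1,1)$.

Users $1$ and $2$ are followed by the debate, the test, the referee and the remaining guards. The signalers of the debate form two teams, $\exists$ and $\forall$. Those of the test form two more, the \emph{provers} and the \emph{verifiers}. Every bit and every pair is produced by a separate signaler.

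\begin{protocol}[Debate]\leavevmode
\begin{enumerate}
\item For $j=1,\dots,r$, team $Q_j$ writes a pair, the \emph{code} of $X_j$.
\item For $\nu=1,\dots,s$, team $Q'_\nu$ announces $y_\nu$.
\item For $l=1,\dots,q$, team $Q_{j_l}$ announces a bit $b_l$, its \emph{claim} for the value of $X_{j_l}(i_l(y))$.
\item Each team announces one bit for every code and every claim of the other team. The first of all these bits that equals $1$, if there is one, is the \emph{objection}.
\end{enumerate}
\end{protocol}

Put $D=2^d$. We view tables as words of length $D$ and addresses as integers in $[0,D)$. The objection selects a code and sets $A_t\subseteq\{0,1\}^2$ for $0\le t<2D$, as follows.
\begin{itemize}
\item An objection to code $j$ selects that code. Here $A_t=\{(0,1),(1,0)\}$ for $t<D$, and $A_t=\{(1,1)\}$ for $t\ge D$. The objection is upheld if the provers \emph{lose} the test.
\item An objection to claim $l$ selects code $j_l$. Here $A_t=\{(1-b_l,b_l)\}$ for $t=i_l(y)$, $A_t=\{(0,1),(1,0)\}$ for all other $t<D$, and $A_t=\{(0,0)\}$ for $t\ge D$. The objection is upheld if the provers \emph{win} the test.
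\end{itemize}
The objecting team wins the debate if its objection is upheld, and loses otherwise. If there is no objection, team $\exists$ wins exactly when $C(y,b)=1$. In that case the test is run as for an objection to code $1$, and its result does not affect the debate.

\begin{protocol}[Test]
Assign the register of the selected code to position $0$ and the blank register to position $2D$. Start with the segment $[0,2D]$.
\begin{enumerate}
\item Repeat $d+1$ times: a prover writes a pair, whose register is assigned to the midpoint of the current segment; then a verifier announces which half becomes the current segment.
\item The segment is now $[t,t+1]$. The provers announce digits $(\delta^+,\delta^-)$, and a verifier announces a side $\tau\in\{+,-\}$.
\item One comparator is enabled. It has type $\delta^\tau$, and its lines $\cs a$ and $\cs b$ are side $\tau$ of the registers at positions $t$ and $t+1$, respectively. The provers win exactly when $(\delta^+,\delta^-)\in A_t$ and this comparator outputs $0$.
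\end{enumerate}
\end{protocol}

Round $\nu$ deals with an odd multiple of $2^{d+1-\nu}$. So, once the code is selected, the register at position $t$ depends only on $t$. One of $t,t+1$ is odd and has the register of the last round. Only $O(r+d)$ ordered pairs of registers can therefore occur. We provide exactly one comparator for each such pair, each side and each type.

The \emph{referee} consists of a circuit, these comparators, and a second circuit. The first circuit reads the announced bits, enables the required comparator and disables the others. It begins by feeding the trigger to a relay. The second circuit determines the winners. It turns on the alarms of the losing team of the debate and of the losing team of the test, and leaves those of the winning teams off. User $1$ receives a copy of the alarm of team $\exists$.

Besides evaluating $C$ and the addresses, these circuits find the first $1$ in a list, select one of $q$ addresses, compare it with $t$, and count the trailing zeros or ones of $t$. The network therefore has $O(|\Phi|)$ users.

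Fix the selected code, with pair $(z^+,z^-)$. Let $T^\tau_{t,\delta}$ be the function of the comparator used for position $t$, side $\tau$ and type $\delta$. With nominal gains it is $T_\delta$. We use only that it is a continuous, strictly increasing map of $[1,\infty)$ into itself that satisfies \eqref{eq:cantor}. For $\omega\in\{0,1\}^{2D}$, put
\[
V^\tau(\omega)=T^\tau_{0,\omega_0}\circ\cdots\circ T^\tau_{2D-1,\omega_{2D-1}}(1).
\]
The maps $V^\tau$ may depend on the register of the code, but not on the sets $A_t$. Call a pair of words $(\omega^+,\omega^-)$ \emph{allowed} if $(\omega_t^+,\omega_t^-)\in A_t$ for all $t$.

\begin{prop}\label{prop:test}
Each $V^\tau$ takes values in $(1,1+\eta)$ and is strictly increasing in the lexicographic order. In equilibrium play from a regular history that ends with the debate:
\begin{enumerate}
\item the provers win if some allowed pair satisfies $z^\tau>V^\tau(\omega^\tau)$ for both $\tau$;
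\item they lose if no allowed pair satisfies $z^\tau\ge V^\tau(\omega^\tau)$ for both $\tau$.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:test}. In effect, $z^+$ bounds a table from above in the lexicographic order, and $z^-$ bounds it from below. The two sides are never compared with each other. This is why their comparators need not agree.

\section{Conclusion}\label{sec:conc}

The exponential cost anticipated in \cite{source} is inherent in the multi-level game. With a given order, continuous powers and gains that may vanish, no algorithm can always predict in time $2^{o(N)}$ whether exact equilibrium play coordinates the spectrum. The same hard networks are solved greedily once the order may be chosen.

These are worst-case results. The construction uses zero gains, and the exponential bound uses exact optimization over real powers. We do not settle the complexity for strictly positive gains, for a fixed number of carriers, or for approximate equilibria with continuous powers.

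\appendix

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

\begin{proof}
A finite-horizon game of perfect information with compact metric action sets and continuous payoffs has a pure subgame perfect equilibrium \cite{harris}. Our utilities are continuous, including at $\mathbf{p}_n=0$, by \eqref{eq:avg} and $\varphi(0)=0$. It remains to deal with unbounded powers.

Let $\Sigma=\{\mathbf q\in[0,\infty)^K:\sum_kq^k\le1\}$. We define continuous positive functions $B_n$ of the history by backward induction. After a history $h$, let user $n$ put unit power on a fixed accessible carrier. Let each later user $m$ play $B_m\mathbf q_m$ with $\mathbf q_m\in\Sigma$. The resulting $u_n$ is positive and continuous in $(h,\mathbf q_{n+1},\dots,\mathbf q_N)$. Hence its minimum $v_n(h)$ over the $\mathbf q_m$ is positive and continuous. Put $B_n(h)=1+R_nK/v_n(h)$. Since $f\le1$, a move of total power above $B_n(h)$ gives less than $v_n(h)$, whatever follows.

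For each history $h$, fix an equilibrium of the compact game in which the users after $h$ choose $\mathbf q_m\in\Sigma$. At an arbitrary history, take the prefix that ends with the last move exceeding its bound, or the empty prefix if there is none. Follow the equilibrium fixed for that prefix. No deviation within the bound is profitable. The mover obtains at least $v_n$, so no deviation beyond the bound is profitable either.
\end{proof}

\subsection{Proof of Proposition \ref{prop:myopic}}\label{app:myopic}

\begin{proof}
1) Use backward induction along the myopic play. If a user makes its myopic move, the later users follow that play and avoid its carrier. It then obtains its largest ratio, and (M) applies.

2) Among injective assignments satisfying \eqref{eq:hall}, choose $\kappa$ to maximize $\sum_ng_n^{\kappa(n)}$. Moving users to carriers with larger gains preserves \eqref{eq:hall}. So no user prefers an unassigned carrier, and the relation ``$n$ prefers $\kappa(m)$ to $\kappa(n)$'' has no cycle. Order the users so that $m$ precedes $n$ whenever this relation holds.

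Suppose that the predecessors of $n$ have taken their assigned carriers. These have load $\Gamma$, so their ratios for $n$ are below $g_n^{\kappa(n)}$ by \eqref{eq:hall}. Every remaining carrier other than $\kappa(n)$ has a strictly smaller gain. Thus $\kappa(n)$ is the unique myopic choice, and part 1) applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:blocks}}\label{app:blocks}

\begin{proof}
We prove regularity and part 1) by backward induction on the mover. Suppose that the mover takes a free line that is not one of its own messages, and uses nothing else. This move is regular and makes the line busy. By induction, nobody adds received power to the line later. So \emph{the ratio of such a free line can be secured}. The ratio of a carrier to which no later user has access can be secured as well.

\emph{Pickers and sensors.} For a picker, the first free carrier has ratio at least $\lambda^{-4}$, and this ratio exceeds the gain of every later carrier in the list. A busy carrier has ratio at most $\lambda/\Gamma<\lambda^{-4}$. For a sensor, both lines are free. In each case (M) shows that the move is myopic and uses only free lines. It is therefore regular.

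\emph{Guards and rivals.} A busy alarm, or a busy $\cs b$, has ratio at most $\lambda/\Gamma$, which is below that of the private carrier. Every other ratio can be secured. By (M), the move is myopic and regular.

\emph{Signalers.} The private carrier secures $\theta$, so $U\ge\theta$ in equilibrium. The signaler has access to at most four carriers and $f\le1$. Its total power is therefore at most $4\gamma^*/(\theta f(\gamma^*))$. All its yields are at most $1$, and those of its messages are at most $\frac12$. By \eqref{eq:avg}, the messages receive at most a fraction $2(1-\theta)$ of the total power. By \eqref{eq:theta2}, the received power on each is below $\lambda-1$. The move is regular.

\emph{Testers.} Put
\[
\Lambda=\Gamma(1+\eta)\min\{L^{\cs b},\lambda^2\},\qquad v=\varphi(\Lambda-1).
\]
Then $\Gamma<\Lambda<\Gamma\lambda^3$, and $v>\lambda^3/\Gamma$ by \eqref{eq:lambda}. Let $L$ be the load that the tester leaves on the arena.

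If $L<\Lambda$, the arena is the rival's unique carrier of largest ratio, and no later user has access to it. By (M) the rival takes it, whether or not the tester's move is regular. The tester then faces noise plus interference $1+\gamma^*L\ge\Gamma$, so its yield on the arena is at most $1/\Gamma<v$. If $L\ge\Lambda$, that yield is at most $\varphi(L-1)\le v$.

Conversely, suppose that the tester uses only the arena, with $L$ slightly above $\Lambda$. This move is regular, so the rival is myopic and stays out. The tester thus obtains utilities arbitrarily close to $v$.

If $\cs e$ or $\cs a$ is busy, its ratio is at most $\lambda^3/\Gamma<v$. If it is free, its ratio can be secured. The tester's equilibrium utility is therefore
\begin{equation}\label{eq:tester}
\max\{\lambda^2/L^{\cs e},\ \alpha_\delta/L^{\cs a},\ v\},
\end{equation}
and every carrier it uses has exactly this yield. Hence it uses no busy line and takes any line that it uses. Its move is regular, which completes the induction.

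\emph{Part 2).} If $\cs e$ is free, the first term of \eqref{eq:tester} is at least $\lambda$ and is strictly the largest. In a disabled comparator, the tester therefore takes only $\cs e$, the rival only the arena, and the picker only $\cs e'$.

Suppose that the comparator is enabled and that $\cs a,\cs b$ are free. Then $v=\alpha_\delta/T_\delta(L^{\cs b})$. By \eqref{eq:tester}, the tester takes $\cs a$ if $L^{\cs a}<T_\delta(L^{\cs b})$, and avoids it if $L^{\cs a}>T_\delta(L^{\cs b})$. The picker takes $\cs o$ exactly when the tester has taken $\cs a$.

\emph{Part 3).} Nobody uses the home between the signaler and its guard. This includes carrier $2$, since user $2$ takes the trigger.

Suppose that the alarm is on. If the signaler leaves a load above $\Gamma\lambda$ on its home, its yield there is at most $\varphi(\Gamma\lambda-1)<\theta$. Otherwise the guard's ratio on the home is at least $\lambda^{-3}$, which exceeds its other ratios. The guard takes the home, and the signaler's yield is at most $1/\Gamma<\theta$.

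Suppose that the move is cheap and the alarm is off. The guard's ratio is at least $\lambda^{-1}$ on the alarm and is $\lambda^{-2}$ on the home, so it takes only the alarm. The signaler spends power $\gamma^*$ at yield $1$ and at most $4\eta$ elsewhere. The claim follows from \eqref{eq:eta}.

\emph{Part 4).} The equilibrium move is regular. If it led to the alarm being on, part 3) and \eqref{eq:avg} would give $U\le\theta$, whereas the cheap move gives more. The last statement follows from part 3) and (M).
\end{proof}

\subsection{Proof of Proposition \ref{prop:relay}}\label{app:relay}

\begin{proof}
Consider any regular move of the signaler. If sensor $i$ uses $\cs m_i$, the next picker takes $\cs n_i$. Otherwise the sensor takes $\cs y_i$ and the picker takes $\cs m_i$. After the picker $(\cs n_1,\cs n_2,\cs z)$ has moved, $\cs z$ is busy exactly when both sensors used their messages, and $\cs n_2$ is busy exactly when at least one did. So the alarm is on exactly when $\cs x=1$ and some sensor used its message.

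If $\cs x=0$, the signaler is silent, by part 4) of Proposition~\ref{prop:blocks}. Both sensors take only their messages. Thus $\cs y_1=\cs y_2=0$ and $\cs z=1$.

If $\cs x=1$, the cheap move with received power $\eta$ on both messages keeps the alarm off. So the alarm is off in equilibrium, and neither sensor uses its message. Thus $\cs y_1=\cs y_2=1$ and $\cs z=0$. The signaler must have used $\cs m_1$, since otherwise the sensor would have taken it. The picker $(\cs m_1,\cs n_1)$ uses it too.
\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}\label{app:test}

Fix an equilibrium. By Propositions~\ref{prop:blocks} and~\ref{prop:relay}, the referee works as specified after every nonempty regular history that ends before it. Disabled comparators do not touch the registers. The enabled comparator therefore finds them free, with the loads that were written. We first show that selfish team members achieve whatever their team could achieve jointly.

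\smallskip\noindent
\textbf{(T)} \emph{Start from a nonempty regular history that ends before the referee. Suppose that a team can win by making cheap moves while all other users follow the equilibrium. Then it wins in equilibrium play from that history.}

\smallskip
To see this, consider the winning play. All its histories are regular. Going backward from the end of the test, we show that the team wins in equilibrium play from each of them. If the mover is outside the team, its move in the winning play is its equilibrium move, and the claim carries over. If the mover is in the team, then by induction its cheap move leads to its alarm being off. By part 4) of Proposition~\ref{prop:blocks}, so does its equilibrium move. This means that the team wins, and (T) follows.

\begin{proof}[Proof of the proposition]
The range of $V^\tau$ follows from \eqref{eq:cantor}. Suppose that two words first differ at position $t$. The compositions from $t$ onward lie below $1+\eta/2$ for digit $0$, and above it for digit $1$. The maps of the common prefix preserve this strict order.

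1) Put $Z_0^\tau=z^\tau$, $Z_{2D}^\tau=1$ and
\[
Z_t^\tau=T^\tau_{t,\omega_t^\tau}(Z_{t+1}^\tau)+\xi\qquad(0<t<2D).
\]
For small $\xi>0$, continuity and \eqref{eq:cantor} give $Z_t^\tau\in J$ for $t>0$. They also give $Z_t^\tau>T^\tau_{t,\omega_t^\tau}(Z^\tau_{t+1})$ for all $t$, including $t=0$. The provers write $(Z_t^+,Z_t^-)$ whenever position $t$ is required, and finally announce the digits of $\omega^+,\omega^-$. These moves are cheap and win whatever the verifiers announce. Apply (T).

2) Consider a segment $[t,t']$ whose ends hold the pairs $Z_t$ and $Z_{t'}$. Call it \emph{feasible} if there are digits with $(\omega_i^+,\omega_i^-)\in A_i$ for $t\le i<t'$ such that
\[
Z_t^\tau\ge T^\tau_{t,\omega_t^\tau}\circ\cdots\circ T^\tau_{t'-1,\omega_{t'-1}^\tau}(Z_{t'}^\tau)
\]
for both $\tau$. By monotonicity, a segment is feasible if both its halves are. The initial segment is infeasible. Whatever the provers write, the verifiers can therefore keep the current segment infeasible by cheap moves.

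At the end, either the announced digits are outside $A_t$, or some side satisfies $Z_t^\tau<T^\tau_{t,\delta^\tau}(Z_{t+1}^\tau)$. In the second case the verifiers announce that side. They win in both cases. Apply (T).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix an equilibrium of the network of Sec.~\ref{sec:constr}.

\emph{Step 1: codes.} Write $\bar X$ for the bitwise complement of $X$. Say that a code $(z^+,z^-)$ \emph{contains} the table $X$ if
\[
z^+\ge V^+(X1^D)\quad\text{and}\quad z^-\ge V^-(\bar X1^D),
\]
where $V^\pm$ are the maps for its register. Proposition~\ref{prop:test} has three consequences.

(a) If a code contains no table, an objection to it is upheld.

(b) If a code contains $X$, an objection to a claim about it that disagrees with $X$ is upheld. Indeed, $(X0^D,\bar X0^D)$ is then allowed, and it satisfies both strict inequalities because $V^\pm$ are strictly increasing.

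(c) Every table $X$ has an \emph{honest} code in $J^2$, for which an objection to the code or to a truthful claim fails. Choose $z^+\in J$ strictly above $V^+(X1^D)$ and strictly below $V^+(\omega)$ for every word $\omega>X1^D$. Choose $z^-$ in the same way for $\bar X1^D$. An objection to the code fails by part 1) of Proposition~\ref{prop:test}. Now suppose that
\[
z^+\ge V^+(X'0^D)\quad\text{and}\quad z^-\ge V^-(\bar X'0^D).
\]
Then $X'\le X$ and $\bar X'\le\bar X$ in the lexicographic order, so $X'=X$. This pair of words is not allowed in an objection to a truthful claim. That objection fails by part 2).

\emph{Step 2: the debate.} Call team $\exists$ \emph{right} if $\Phi$ is true, and team $\forall$ right otherwise. We claim that the right team wins after every regular move of user $1$.

That team has a winning strategy in the quantifier game of $\Phi$, and it can play as follows. It interprets each opposing code as a table that the code contains, or as an arbitrary table if there is none. It chooses its own tables and bits by the winning strategy, writes honest codes, and makes truthful claims. If an opposing code contains no table, it objects to one such code. Otherwise, if an opposing claim disagrees with the interpreted table, it objects to one such claim. Otherwise it does not object.

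All these moves are cheap. An objection by the right team is upheld, by (a) and (b). An objection by the other team fails, by (c). If there is no objection, all claims agree with the tables, so the value of $C$ favors the right team. The claim follows from (T).

\emph{Step 3: $\Phi$ is true.} After the silent move of user $1$, its alarm is off and its normalized utility is $1$. By (M), this is its equilibrium move. The trigger then has value $1$ and feeds a relay. By Proposition~\ref{prop:relay}, some carrier has two users.

\emph{Step 4: $\Phi$ is false.} Suppose that user $1$ uses carrier $2$. If it leaves a load below $\Gamma/\lambda$, the yield is at most $\varphi(\Gamma/\lambda-1)<\theta$. Otherwise the move is regular and the alarm is on, so the yield is again below $\theta$. Taking carrier $1$ gives exactly $\theta$. By \eqref{eq:avg}, the only optimal move is to take carrier $1$ alone.

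Consider myopic play after this move. User $2$ takes carrier $2$, so the trigger is $0$. Every later signaler takes its home and every sensor takes its message, so all announced bits are $0$.

In a relay with input $0$, the four pickers take $\cs n_1,\cs n_2,\cs z,\cs x$ and the guard takes $\cs w$. Both copies are thus $0$. In a gate $\cs x\wedge\neg\cs x'$ with $\cs x=0$, the picker leaves the output free. Hence all comparators are disabled, and their three users take $\cs e$, the arena and $\cs e'$. All alarms are off. Every home has load $\Gamma$, so every guard takes its alarm.

In this play each user has a unique carrier of largest ratio, and that carrier is unused. By Proposition~\ref{prop:myopic}, this is the equilibrium play. It is completely coordinated.

\emph{Step 5: condition \eqref{eq:hall}.} The assignment described in Step 4 is defined whether or not $\Phi$ is true, so $N\le K$. Each user has access to at most four carriers, so $K\le4N$. Relative to the user's best gain, the assigned gain is $\theta$ for user $1$, at least $\lambda^{-4}$ for a picker, $\lambda^2/\Gamma$ for a guard, and $1$ for everyone else. All these values exceed $1/\Gamma$.

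\emph{Step 6: perturbation and rounding.} Keep $\lambda$, $\eta$ and the zero gains fixed, and perturb the positive gains. Cheap and regular moves are defined through received powers, so their definitions do not change. The benchmarks $1$ and $\theta$ of a signaler become its actual gains on its home and its private carrier. A sensor's threshold stays strictly between $1$ and $1+\eta$.

The function of a comparator becomes $\alpha/\varphi(\beta z-1)$. Here $\alpha$ is the quotient of the tester's gains on $\cs a$ and on the arena, and $\beta$ is the quotient of the rival's gains on the arena and on $\cs b$. For small perturbations, $\alpha>1$, $\beta>\Gamma$ and \eqref{eq:cantor} still hold. This is all that Proposition~\ref{prop:test} and Step 1 need.

Every other numerical condition used above is a strict inequality that depends continuously on the gains of at most two users. These conditions come from a finite list that is independent of $\Phi$. So there is $\varepsilon\in(0,1/3)$, depending only on $f$, such that the proof holds for all relative perturbations up to $3\varepsilon$.

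Finally, replace the finitely many nominal gains by rationals within relative error $\varepsilon$. Give different values to the two messages of a signaler, so that each user's positive gains are distinct. This defines $\mathcal G$ and $G_\Phi$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:lower} and \ref{cor:welfare}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Part 1) follows by applying Theorem~\ref{thm:main} to $\neg\Phi$, since equilibria exist by Proposition~\ref{prop:exist}.

For the other parts, we need the usual tableau reduction with a size count. Suppose that a language is defined by
\begin{equation}\label{eq:lang}
\exists W_1\,\forall W_2\,\exists W_3:\ \mathcal M(x,W_1,W_2,W_3)\text{ accepts},
\end{equation}
where the lengths of the $W_j$ and the running time of the deterministic machine $\mathcal M$ are $2^{O(|x|)}$. We may assume that $\mathcal M$ has one tape, with its inputs on separate tracks, and that it uses time and space below $2^a$ with $a=O(|x|)$.

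Represent the $W_j$ by tables with $d=2a$. Add a constant number of existential tables for the contents of the tableau, indexed by time and position. Then quantify universally over one time and one position, and check the initial, transition and acceptance conditions there. This needs a constant number of table look-ups, increments and comparisons, and one multiplexer for $x$. We obtain an equivalent sentence of size $O(|x|)$ in polynomial time.

Theorem~\ref{thm:main} then gives a network with at most $c_0|x|$ users, where $c_0$ depends only on $f$ and the language. Adding isolated users and inaccessible carriers, we can bring it to size $N\times4N$ for any $N\ge c_0|x|$.

2) Let $H_\ell$ be the lexicographically first function $\{0,1\}^\ell\to\{0,1\}$ that has no circuit of size at most $2^{\ell/2}$. It exists for large $\ell$, by counting. The condition $H_{|x|}(x)=1$ has the form \eqref{eq:lang}: there is a function $H$ with $H(x)=1$ such that no small circuit computes $H$ and every earlier function has a small circuit.

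Take $\ell=\lfloor N/c_0\rfloor$. The reduction has circuits of size polynomial in $\ell$. So a circuit for \Coord{} has size at least $2^{\ell/2}-\ell^{O(1)}$. Deterministic and bounded-error algorithms can be simulated by circuits with polynomial overhead \cite{adleman}, which gives the time bound.

3) Some language lies in $\mathrm{NTIME}(2^{|x|})$ but not in $\mathrm{NTIME}(2^{|x|/2})$ \cite{seiferas}, and it has the form \eqref{eq:lang}. Using its sentences or their negations, we reduce it to either side of \Coord{} with $N=\lceil c_0|x|\rceil$. An algorithm as in part 3) with $c<1/(2c_0)$ would give a contradiction.

On all these networks, the carrier of user $1$ determines the answer. This proves the last statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
Choose $\lambda$ so that also $\lambda/\Gamma<1/\rho$. Fix a rational $\vartheta$ with $\lambda/\Gamma<\vartheta<\min\{1/\rho,1/\lambda\}$. Append a last user with gain $1$ on a spare copy of the trigger and gain $\vartheta$ on a fresh line. It behaves like a picker, so the analysis is unchanged. Its normalized utility is $1$ if $\Phi$ is false and $\vartheta$ if $\Phi$ is true.

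The other normalized utilities are bounded by the largest gain, which is a constant. Give those users rate $1$, and give the last user a rate equal to a large constant times $N$. The totals in the two cases are then separated by a fixed factor greater than $\rho$. Comparing the estimate with a rational threshold decides $\Phi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}
1) For a complete play $\mathbf p$, let $E_n(\mathbf p)$ say that some equilibrium of the subgame after $\mathbf p_{<n}$ produces $\mathbf p$. Then $E_{N+1}$ is true. Equilibria can be chosen independently after different moves of user $n$. Hence $E_n(\mathbf p)$ is equivalent to
\begin{multline*}
\forall\mathbf a\,\exists\mathbf p'\,\big[\mathbf p'_{<n}=\mathbf p_{<n}\ \wedge\ \mathbf p'_n=\mathbf a\ \wedge\ u_n(\mathbf p')\le u_n(\mathbf p)\\
\wedge\ (\mathbf a=\mathbf p_n\Rightarrow\mathbf p'=\mathbf p)\ \wedge\ E_{n+1}(\mathbf p')\big],
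\end{multline*}
where $\mathbf a$ ranges over moves and $\mathbf p'$ over plays. Since $E_{n+1}$ occurs only once, $E_1$ has polynomial length. \Coord{} asks whether a completely coordinated $\mathbf p$ satisfies $E_1$. Such a sentence is decidable in doubly exponential time \cite{collins}.

2) Under the additional rationality assumptions, the same formula has finite quantifier ranges and atoms computable in polynomial time. This gives membership in PSPACE.

For hardness, let $\Phi$ be a quantified Boolean formula, so that $r=q=0$. Omit the test and the comparators. Replace each ratio $g/L$ by
\[
\max_{0<p\in\mathcal P}\ (g/L)\,\varphi(gp/L),
\]
and let ``taking'' a carrier mean using a maximizing power. This quantity bounds the yield, is at most $g/L$, and is attained by an undisturbed user that takes the carrier. So (M) still holds.

Let $P$ be large and let $\Delta\to0$. The new quantity tends to $g/L$, and the factor by which taking a carrier multiplies its load tends to $\Gamma$. Both limits are uniform over the finitely many positive gains and over $1\le L\le\Gamma\lambda$. For larger loads, the only numerical estimates used above were upper bounds, and these remain valid. In cheap moves, replace the received power $\eta$ by an available value in $(3\eta/4,\eta]$.

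For small $\Delta$, all the strict inequalities in the proofs of Propositions~\ref{prop:blocks} and~\ref{prop:relay} and in Steps 3 and 4 persist. Principle (T) is unchanged, and the right team wins simply by announcing its bits. In Step 4, the myopic carriers are the same whichever maximizing powers are chosen, so the induction of Proposition~\ref{prop:myopic} applies to all these choices. The game is finite and therefore has an equilibrium. Every equilibrium is completely coordinated if $\Phi$ is false, and none is if $\Phi$ is true.
\end{proof}

\end{document}
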